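# Limits of Spectral Tests for Retrieval States in Weighted Two-Group Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering method should be able to say whether the data contain clusters at all. Shi, Liu and Zhang decide this by looking for a retrieval fixed point of belief propagation at inverse temperatures up to the spin-glass point $\beta^*$, and they read the phase diagram from the linearized equations. We determine how far such a test can go in the worst case, for two groups and similarities of either sign. Under an explicit condition on the couplings at each node, a non-paramagnetic fixed point exists if and only if the Bethe Hessian has a negative eigenvalue. The constant in the condition is optimal. On homogeneous graphs of large degree the condition holds for $\beta/\beta^*<1/\sqrt3$, and at every asymptotic ratio in $(1/\sqrt3,1]$ deciding whether such a fixed point exists is NP-hard. On these graphs the leading eigenvalue locates the onset of retrieval, capped at $\beta^*$, within an explicit factor of about $1.308$. Achieving any smaller factor is NP-hard. We also construct sparse networks with a stable retrieval state and no spectral outlier. Finally, for $0.79\le\beta/\beta^*\le1$, the exact free energy is NP-hard to approximate, under randomized reductions, on couplings with a semicircle spectrum and no outliers.

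## I. INTRODUCTION

Deciding whether data contain significant clusters is a basic task in unsupervised learning. Optimizing an objective function does not settle it, because noise also admits partitions with a high score. Shi, Liu and Zhang [1], extending [2], proposed a test for weighted data. They run belief propagation (BP) on a Potts model and look for a fixed point other than the paramagnetic one. They argue that the spin-glass inverse temperature $\beta^*$ is the only one that needs checking, and that the spectrum of the non-backtracking operator [3] determines the phase.

The spectrum describes only a neighborhood of the paramagnetic point. With many groups, first-order transitions are known to hide retrieval states from it [4]. With two symmetric groups the usual random ensembles show a continuous transition, so one may hope that nothing is hidden. Real similarities, however, need not be independent, and the available guarantees say little about them. The uniqueness condition of Mooij and Kappen [5] uses absolute values of the couplings, so at degree $d$ it reaches only $\beta=O(\beta^*/\sqrt d)$. The spectral criterion of Watanabe and Fukumizu [6] keeps the signs, but gives convexity of the Bethe free energy only locally; see also [7]. The bounds of [8] concern ferromagnets.

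In this work we find the range of validity of the spectral test for two groups, and show that no efficient algorithm has a better worst-case guarantee.

- The test is exact on every graph whose squared couplings, with an explicit finite-degree correction, sum to at most $1/3$ at each node (Theorem 1). The constant cannot be raised (Proposition 2).
- On homogeneous graphs of large degree, two explicit curves delimit the region where the leading eigenvalue decides the question (Proposition 3). They separate at $\beta^*/\sqrt3$. Between them, for $\beta$ up to $\beta^*$, the question is NP-hard (Theorem 4). This gives the optimal approximation factor for the onset of retrieval (Corollary 5).
- For $0.79\le\beta/\beta^*\le1$, a similar obstruction holds for the exact Boltzmann distribution with Gaussian noise (Theorem 6).

Hiding a partition as an eigenvector inside the bulk is the spectral planting of [9,10]. Those works give average-case evidence, resting on conjectures, that optimal cuts are hard to certify. For the Ising model, sampling is easy when the coupling matrix has spectral width below one [11]; see [12] for free energies under a spectral condition. Approximating the partition function is hard at any larger width [13,14]. The NP-hard instances of [14] are built from ferromagnets that have already passed their linear instability. Our instances have larger width, but their paramagnetic point is linearly stable below $\beta^*$.

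Our reduction starts from the subspace construction of Guruswami, Raghavendra, Saket and Wu [15], in the form given by Briët, Regev and Saket [16]. The contrast between Boolean and nearly Gaussian vectors is also their idea. What we add is control of all solutions of the nonlinear BP equations, precise enough to match the spectral bounds on both sides.

Sec. II sets up the equations and proves the exact criterion. Sec. III gives two examples. Sec. IV proves the lower bound on dense networks, Sec. V treats the Boltzmann distribution, and Sec. VI concludes. Two computations are left to the appendices.

## II. METHOD

### A. Belief propagation for two groups

Consider a simple graph on $n$ nodes with real edge weights $\omega_{ij}$. As in [1], let $\bar\omega=2n^{-2}\sum_{\langle ij\rangle}\omega_{ij}$. Put
$$\eta_{ij}=\tanh(\beta\omega_{ij}/2),\qquad \gamma=\beta\bar\omega/2 .$$
The point $\beta^*$ is defined by $\hat c\langle\eta_{ij}^2\rangle=1$, where $\hat c$ is the mean excess degree and the average is over edges. In terms of the differences $u_{i\to k}=\psi_1^{i\to k}-\psi_2^{i\to k}$, the BP equations of [1] are
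$$\operatorname{artanh}u_{i\to k}=-\gamma\sum_l m_l+\sum_{j\in\partial i\setminus k}\operatorname{artanh}(\eta_{ij}u_{j\to i}).\tag{1}$$
The magnetization $m_i$ is given by the same formula with the sum over all of $\partial i$.

We call any fixed point with $m\ne0$ a *retrieval state*. When $\gamma=0$, we call it *stable* if the Jacobian of the parallel update has spectral radius below one. Reference [1] also requires convergence and a positive retrieval weight. Our non-existence results exclude every fixed point with $m\neq0$, while the states built in Secs. III B and IV are stable and have positive retrieval weight.

It is convenient to eliminate the messages. On an edge with coupling $\eta$, the messages $u=u_{i\to j}$, $v=u_{j\to i}$ and the magnetizations $m=m_i$, $m'=m_j$ satisfy
$$m=\frac{u+\eta v}{1+\eta uv},\qquad m'=\frac{v+\eta u}{1+\eta uv}.$$
In the variables $h=\operatorname{artanh}u$, $h'=\operatorname{artanh}v$, this map is the gradient of $\log\sum_{\sigma,\sigma'=\pm1}(1+\eta\sigma\sigma')e^{h\sigma+h'\sigma'}$. It is therefore a diffeomorphism onto $(-1,1)^2$, and $y=\eta v$ is a smooth function of $(m,m')$. Substituting $u=(m-y)/(1-my)$ gives
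$$y^0:=\frac{\eta(m'-\eta m)}{1-\eta^2}=\frac{y}{1+uy}=\frac{y(1-my)}{1-y^2}.\tag{2}$$
Writing $y_{ij}$ for this function on the edge $ij$, fixed points of (1) correspond to zeros of
$$\Psi_i(m)=\operatorname{artanh}m_i+\gamma\sum_lm_l-\sum_{j\in\partial i}\operatorname{artanh}y_{ij}.\tag{3}$$

The field $\Psi$ is the gradient of the Bethe free energy
$$F(m)=\sum_i(1-|\partial i|)I(m_i)+\sum_{\langle ij\rangle}I_{ij}(m_i,m_j)+\frac\gamma2\Big(\sum_im_i\Big)^2 .$$
Here $I(m)=\int_0^m\operatorname{artanh}$, and $I_{ij}$ is the Legendre transform of the logarithm above, normalized to vanish at zero. The Hessian of $F$ at $m=0$ is the Bethe Hessian [17], with an extra rank-one term:
$$(Hm)_i=m_i+\gamma\sum_lm_l-\sum_{j\in\partial i}y^0_{ij}.\tag{4}$$

### B. The non-backtracking operator

For weights $w_{j\to i}$ on directed edges, define $(L\epsilon)_{i\to k}=\sum_{j\in\partial i\setminus k}w_{j\to i}\epsilon_{j\to i}$. The choice $w_{j\to i}=\eta_{ij}$ gives the non-backtracking operator $B$.

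We recall the standard reduction to nodes [3,6]. Put $X_i=\sum_jw_{j\to i}\epsilon_{j\to i}$. Then $L\epsilon=z\epsilon$ reads $z\epsilon_{i\to j}+w_{j\to i}\epsilon_{j\to i}=X_i$, which is a $2\times2$ system on each edge. Suppose $z^2\ne w_{i\to j}w_{j\to i}$ on all edges. Solving these systems shows that $z$ is an eigenvalue exactly when some $X\ne0$ satisfies
$$X_i=\sum_{j\in\partial i}w_{j\to i}\,\frac{zX_j-w_{i\to j}X_i}{z^2-w_{i\to j}w_{j\to i}} .\tag{5}$$

For $L=B$ and real $z>1$, Eq. (5) says that the matrix (4), with couplings $\eta/z$ and $\gamma=0$, is singular. That matrix tends to the identity as $z\to\infty$. Hence $H$ is positive semidefinite whenever $\bar\omega\ge0$ and the spectral radius $\rho(B)$ is at most one.

### C. When the spectrum decides the existence of a retrieval state

Define
$$\varphi(t)=\frac{t^2(1-t/3)}{(1-t)^3},\qquad \Phi=\max_i\sum_{j\in\partial i}\varphi(|\eta_{ij}|).\tag{6}$$
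With $\hat t=t/(1-t)$ we have $\varphi(t)=\hat t^2+\frac23\hat t^3$. So $\varphi$ is increasing, and $\varphi(1/3)=1/3$.

**Theorem 1.** *On any weighted graph with $\Phi\le1/3$, a retrieval state exists if and only if $H$ has a negative eigenvalue. In particular, if $\Phi\le1/3$, $\bar\omega\ge0$ and $\rho(B)\le1$, then the paramagnetic point is the only fixed point.*

*Proof.* Suppose $H$ has a negative eigenvalue, so that $F$ takes negative values. Since $|y_{ij}|\le|\eta_{ij}|<1$, the derivative $\Psi_i$ has the sign of $m_i$ when $|m_i|$ is close to one. Thus $F$ has an interior minimizer, which is a retrieval state. This direction needs no condition on $\Phi$.

For the converse we show that, whenever all $|\eta_{ij}|\le1/3$,
$$\sum_im_i\Psi_i(m)\ \ge\ m^THm+\sum_i\big(m_i\operatorname{artanh}m_i-m_i^2-\Phi m_i^4\big).\tag{7}$$
If $H\succeq0$ and $\Phi\le1/3$, the right side is at least $\sum_im_i^6/5$, so $\Psi(m)=0$ forces $m=0$.

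Fix an edge, and put $t=|\eta|$ and $Y=t(|m'|+t|m|)/(1-t^2)$. Clearly $|y^0|\le Y$. Also $|y|\le Y$. Indeed, if $uy\le0$, then (2) gives $|y|\le|y^0|$. If $uy>0$, then $v$ and $\eta u$ have the same sign, so $|v|\le|m'|$. We claim that
$$m(\operatorname{artanh}y-y^0)\le m^2Y^2+\tfrac23|m|Y^3 .\tag{8}$$
By flipping both magnetizations we may assume $m\ge0$.

If $y\ge0$, use $\operatorname{artanh}y-y/(1-y^2)\le-\frac23y^3$ and $y\le1/3$. Then (2) gives
$$\operatorname{artanh}y-y^0\le my^2-\tfrac23y^3+\frac{y^4}{1-y^2}\le my^2\le mY^2 .$$

If $y<0$, write $x=-y$ and $x_0=-y^0$. Then (2) gives $x_0\ge x$ and $x_0-x=x^2(m+x_0)$. Therefore
$$\operatorname{artanh}y-y^0=x_0-\operatorname{artanh}x\le x^2(m+x_0-x/3)\le x_0^2\big(m+\tfrac23x_0\big),$$
because $x^2(m+x_0-x/3)$ increases on $0\le x\le x_0$. Since $x_0\le Y$, this proves (8).

The right side of (8) is a homogeneous quartic in $(|m|,|m'|)$. Its coefficients are nonnegative and sum to $\varphi(t)$. For $a,b\ge0$ and $0\le k\le4$ we have $a^kb^{4-k}+a^{4-k}b^k\le a^4+b^4$. So the two ends of the edge together contribute at most $\varphi(t)(m^4+m'^4)$. Summing over edges and comparing (3) with (4) gives (7). ∎

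## III. APPLICATIONS

### A. The constant 1/3 is optimal at every degree

The next example is a metamagnet near its tricritical point [18].

**Proposition 2.** *Let $d\ge1$ and $0<t<1$ satisfy $d\varphi(t)>1/3$, and let $\varepsilon>0$. There is a weighted graph with $H\succ0$ that has a retrieval state, in which each node has $d$ edges with $|\eta|=t$ and its other edges add less than $\varepsilon$ to the sum in (6).*

*Proof.* First omit the term in $\gamma$. Take an even number of disjoint cliques of size $d+1$, with $\eta=-t$ inside each. Join all other pairs with $\eta=J/n$.

Consider a constant vector $m\mathbf 1$. On a clique edge $y^0=-\hat tm$, and (2) gives
$$\operatorname{artanh}y=y^0+m(y^0)^2-\tfrac23(y^0)^3+O(m^5)=-\hat tm+\varphi(t)m^3+O(m^5).$$
As $n\to\infty$, therefore, $\Psi_i(m\mathbf1)$ converges uniformly to a function with expansion
$$(1+d\hat t-J)\,m+\big(\tfrac13-d\varphi(t)\big)m^3+O(m^5).$$
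At $J=1+d\hat t$, its integral from $0$ to some small $m_1$ is negative. So $F(m_1\mathbf1)<0$ for a slightly smaller $J$ and all large $n$. The eigenvalue of $H$ on $\mathbf1$ is then $1+d\hat t-J+o(1)>0$. A clique has no adjacency eigenvalue below $-1$, so the other eigenvalues of $H$ are at least $1/(1+t)-o(1)$.

To restore $\gamma$, choose signs $\sigma_i$ that sum to zero and are as balanced as possible on each clique. Replace $\omega_{ij}$ by $\sigma_i\sigma_j\omega_{ij}$ and $m_i$ by $\sigma_im_i$, which preserves both conclusions. The cliques now have positive total weight of order $n$, and the other edges have total weight $O(1)$. Hence $\gamma>0$. The restored term keeps $H\succ0$ and vanishes at $m_1\sigma$. So the minimizer of $F$ is nonzero. ∎

### B. A sparse network with hidden clusters

The failure also occurs on sparse, locally tree-like graphs with weights $\pm1$. We use a signed version of the equitable planting of [10].

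Take $K_{10,10}$ with both sides indexed by $\mathbb Z_{10}$. Give weight $-1$ to the edges from left node $k$ to right nodes $k$ and $k+1$, and weight $+1$ to the rest. Then multiply $\omega_{ij}$ by $\sigma_i\sigma_j$, where $\sigma=(-1)^k$ on both sides. The total weight is zero. The eigenvalues are $\pm6$ and numbers of modulus at most $4$.

Now take a random lift: replace each node by many copies, and each edge by an independent uniform matching of the same weight. Bordenave and Collins [19] proved that, with probability tending to one, the new eigenvalues of such a weighted lift lie within $o(1)$ of the spectrum of the universal cover. Here that spectrum is $[-6,6]$.

By (5), each eigenvalue $z\neq\pm\eta$ of $B$ solves $z^2-\mu|\eta|z+9\eta^2=0$ for a real $\mu$ with $|\mu|\le6+o(1)$. Hence $\rho(B)\le3|\eta|+o(1)$, which is the edge of the bulk. The point $\beta^*$ is $|\eta|=1/3$, so $\rho(B)<1$ at each fixed $\beta<\beta^*$.

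Nevertheless there is a strongly polarized retrieval state. At $\beta^*$, the equation $\Psi(m\sigma)=0$ is
$$\operatorname{artanh}m-8\operatorname{artanh}\frac{u_+}3+2\operatorname{artanh}\frac{u_-}3=0,\qquad m=\frac{4u_+}{3+u_+^2}=\frac{2u_-}{3-u_-^2}.$$
The left side is below $-0.04$ at $m=0.94$ and above $0.07$ at $m=0.96$. At a root in between, every message has modulus above $0.89$. In the variables $\operatorname{artanh}u$, each row of the Jacobian has nine nonzero entries, each of modulus $|\eta|(1-u^2)/(1-\eta^2u^2)<0.08$. The state is therefore stable.

These inequalities are strict and do not depend on the lift, so the stable state persists on an interval below $\beta^*$. It is also statistically significant. The balanced partition $\sigma$ satisfies 80% of the edges. With independent fair signs on the same graph, the probability that any partition does as well is at most $2^ne^{-5nI(0.6)}<e^{-0.27n}$.

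## IV. A LOWER BOUND IN DENSE NETWORKS USING THE TAP EQUATIONS

### A. What the leading eigenvalue determines

Call a family of weighted graphs *homogeneous* if the weights are bounded and, uniformly in $i$, both the degree of $i$ and $\sum_j\omega_{ij}^2$ equal $d(1+o(1))$, where $d\to\infty$. Put
$$\kappa=\frac{\beta\sqrt d}2=(1+o(1))\frac{\beta}{\beta^*},\qquad A=\frac{\omega-\bar\omega\mathbf1\mathbf1^T}{\sqrt d}.$$
Expanding (4) and (6) gives, uniformly for $\kappa\le1$,
$$H=(1+\kappa^2)\,\mathrm{Id}-\kappa A+o(1),\qquad \Phi=\kappa^2+o(1),\tag{9}$$
where the first error is in operator norm. Define
$$\Lambda_+(\kappa)=\kappa+\frac1\kappa,\qquad \Lambda_-(\kappa)=\inf_{0<m<1}\Big[\frac{\operatorname{artanh}m}{\kappa m}+\kappa(1-m^2)\Big].$$
Both functions decrease strictly on $(0,1]$. The series of $\operatorname{artanh}$ shows that they agree exactly when $\kappa^2\le1/3$. Let $\kappa_0\approx0.7646$ solve $\Lambda_-(\kappa_0)=2$.

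The *onset* $\kappa_R$ is the infimum of those $\kappa\le1$ at which a retrieval state exists, or $1$ if there are none. Its spectral estimate $\kappa_+$ is the solution in $(0,1]$ of $\Lambda_+(\kappa_+)=\max\{2,\lambda_{\max}(A)\}$.

**Proposition 3.** *Fix $0<\kappa\le1$ and $\varepsilon>0$. In a homogeneous family with $d$ large, there is no retrieval state if $\lambda_{\max}(A)\le\Lambda_-(\kappa)-\varepsilon$, and there is one if $\lambda_{\max}(A)\ge\Lambda_+(\kappa)+\varepsilon$. Moreover,*
$$(\kappa_0-o(1))\,\kappa_+\le\kappa_R\le(1+o(1))\,\kappa_+ .$$

*Proof.* Write $\lambda=\lambda_{\max}(A)$. By (9), the least eigenvalue of $H$ is $1+\kappa^2-\kappa\lambda+o(1)$, which gives the existence claim. At $\kappa=(1+\varepsilon)\kappa_+\le1$ this eigenvalue is at most $-\varepsilon^2/(1+\varepsilon)+o(1)$, which gives the upper bound on $\kappa_R$.

By (7) and (9),
$$\sum_im_i\Psi_i\ge\sum_im_i^2\Big[\frac{\operatorname{artanh}m_i}{m_i}+\kappa^2(1-m_i^2)-\kappa\lambda-o(1)\Big].$$
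This gives the non-existence claim. Finally let $\kappa=s\kappa_+$ with $s\le\kappa_0-\varepsilon$, so that $\kappa\lambda\le s(1+\kappa_+^2)$. The resulting lower bound on the bracket is affine in $\kappa_+^2\in[0,1]$. Up to $o(1)$, its endpoint values are at least $1-s$ and $s(\Lambda_-(s)-2)$. Both are bounded away from zero, so $\kappa_R\ge(\kappa_0-\varepsilon)\kappa_+$. ∎

The main result is that no part of the gap between the two curves can be closed efficiently.

**Theorem 4.** *Fix $1/\sqrt3<\kappa_1\le\kappa_2\le1$ and a rational $\lambda$ with $\Lambda_-(\kappa_1)<\lambda<\Lambda_+(\kappa_2)$. There is a homogeneous family of dense regular graphs, with weights $\pm1+o(1)$, with $\bar\omega=0$, and with the spectrum of $A$ in $[-2,\lambda]$, on which it is NP-hard to distinguish the following cases.*

- *Yes: at $\kappa_1$ there is a stable retrieval state. It splits the nodes equally, and every $|m_i|$ equals $m_0+o(1)$ for a constant $m_0>0$.*
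- *No: there is no retrieval state at any $\kappa\le\kappa_2$.*

*In both cases, $\rho(B)<1$ on all large instances, at each fixed $\kappa\le\kappa_2$ with $\kappa<1$.*

**Corollary 5.** *On homogeneous families, $\lambda_{\max}(A)$ determines an interval that contains $\kappa_R$ and whose endpoints have ratio $1/\kappa_0+o(1)\approx1.308$. Finding such an interval with any fixed smaller ratio is NP-hard.*

The corollary follows from Proposition 3 and from Theorem 4 with $\lambda=2$, $\kappa_1=\kappa_0+\varepsilon$ and $\kappa_2=1-\varepsilon$. The rest of this section proves the theorem.

### B. Construction of the instances

We use the following known result. Averages over a finite set $V$ are written $\mathbb E_v$.

**Fact** [15,16]. *For every $\delta>0$ there is an integer $R$ such that, given a rational subspace $W\subseteq(\mathbb R^R)^V$, it is NP-hard to distinguish the following cases.*

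- *Yes: some $\nu\in W$ has every $\nu_v$ equal to a standard basis vector.*
- *No: every $\nu\in W$ with $\mathbb E_v|\nu_v|_2^2=1$ has $\mathbb E_v|\nu_v|_\infty\le\delta$.*

This is the reduction of [16, Sec. 3] over the reals, applied to the identity map into $\ell_\infty^R$. The first case is the proof of Lemma 3.2 there, and the second is Lemma 3.3. Direct sums of copies of $W$ preserve both cases, so we may assume $|V|$ is large.

From now on, inner products and norms of functions use the uniform probability measure. Let $\Omega=V\times\{\pm1\}^R$ and $N=|\Omega|$. Let $P$ be the orthogonal projection of $\mathbb R^\Omega$ onto the functions $(v,\xi)\mapsto\nu_v\cdot\xi$ with $\nu\in W$. Set
$$S=\lambda P-2(\mathrm{Id}-P).$$

We hide $S$ in deterministic noise. For a prime $p\equiv1\pmod4$ with quadratic character $\chi$, the Paley matrix $C_{xx'}=\chi(x-x')$ is symmetric. It satisfies $C\mathbf1=0$ and $C^2=p\,\mathrm{Id}-\mathbf1\mathbf1^T$. Choose such a prime in $[N^5,2N^5]$.

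We also need a symmetric $\pm1$ matrix $K$ of order $2N$ and norm at most $(1+o(1))\sqrt{2N}$. To get one, take the smallest Paley matrix of prime order at least $2N$, add the identity, and pass to a principal submatrix. The prime number theorem in progressions justifies both choices.

The nodes are the triples $(\alpha,s,x)\in\Omega\times\{\pm1\}\times\mathbb F_p$. Two nodes are adjacent when $x\ne x'$, so $n=2Np$ and $d=2N(p-1)$. The weight of their edge is
$$\omega=K_{(\alpha,s),(\alpha',s')}\,\chi(x-x')+\frac{\sqrt d}{2(p-1)}\,ss'S_{\alpha\alpha'} .$$
The weights are $\pm1+O(N^{-2})$. They lie in $\mathbb Q(\sqrt d)$ and can be written down exactly in polynomial time. All row sums vanish, so $\gamma=0$.

Let $\mathcal B$ be the space of *block vectors* $m(\alpha,s,x)=s\mu(\alpha)$. On $\mathcal B$, the matrix $A$ acts as $S$. It vanishes on vectors that depend only on $\alpha$. On vectors with zero mean in $x$, its norm is at most $\|K\|\sqrt{p/d}+O(1/p)$. Thus $A$ has norm at most $1+o(1)$ on $\mathcal B^\perp$. Since $\lambda>\Lambda_-(\kappa_1)\ge4/3$, the spectrum of $A$ lies in $[-2,\lambda]$.

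On these graphs BP is uniformly close to the Thouless–Anderson–Palmer (TAP) equations [20]. Appendix A shows that, for all $m\in(-1,1)^n$ and $\kappa\le1$,
$$\|\Psi(m)-T(m)\|=O(N^{-2})\|m\|,\qquad T(m)=\operatorname{artanh}m+\kappa^2(1-\|m\|^2)m-\kappa Am .\tag{10}$$

### C. No instances have no retrieval state

For $\mu\in(-1,1)^\Omega$, put
$$r=\|\mu\|^2,\qquad a=\|P\mu\|,\qquad b=r-a^2,\qquad G=\langle\mu,\operatorname{artanh}\mu\rangle-r\ \ge0 .$$
Let $\Delta=1+\kappa^2-\kappa\lambda$. On the block vector defined by $\mu$, the pairing $\langle m,T(m)\rangle$ equals
$$D(\mu)=G-\kappa^2r^2+\Delta a^2+(1+\kappa)^2b.\tag{11}$$
The only negative term is $-\kappa^2r^2$. In a No instance, the range of $P$ consists of nearly Gaussian mixtures, and a bounded vector cannot approximate them cheaply. Appendix B makes this quantitative:
$$G+4b\ge r^2-8\delta.\tag{12}$$
For $\kappa\le1$ we have $(1+\kappa)^2\ge4\kappa^2$, and hence
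$$D(\mu)\ge\Delta a^2-\min\{r^2,8\delta\}.\tag{13}$$

Since $\lambda<\Lambda_+(\kappa_2)$, the minimum $\Delta_0$ of $\Delta$ over $0\le\kappa\le\kappa_2$ lies in $(0,1]$. Choose $\delta\le\Delta_0^2/64$. Suppose $\Psi(m)=0$ with $m\ne0$ at some $\kappa\le\kappa_2$. By (10), $\|T(m)\|=o(\|m\|)$. All errors below are uniform in $m$ and $\kappa$.

*Step 1: the polarization is bounded.* Pairing $T(m)$ with $m$ and using $\kappa\lambda\le1+\kappa^2-\Delta_0$ gives $\langle m,\operatorname{artanh}m\rangle\le2\|m\|^2$. The function $x\mapsto\sqrt x\operatorname{artanh}\sqrt x$ is convex. So Jensen's inequality gives $\operatorname{artanh}\|m\|\le2$, and $\|m\|^2<0.93$.

*Step 2: $m$ is almost a block vector.* Write $m=\bar m+m^\perp$ with $\bar m\in\mathcal B$ and $m^\perp\in\mathcal B^\perp$. Since $\operatorname{artanh}\bar m\in\mathcal B$,
$$\langle m^\perp,\operatorname{artanh}m\rangle=\langle m-\bar m,\operatorname{artanh}m-\operatorname{artanh}\bar m\rangle\ge\|m^\perp\|^2 .$$
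It follows that
$$\langle m^\perp,T(m)\rangle\ge(1+0.07\kappa^2-\kappa-o(1))\|m^\perp\|^2\ge0.06\|m^\perp\|^2 .$$
Hence $\|m^\perp\|=o(\|m\|)$.

*Step 3: block vectors are excluded.* Let $\mu\neq0$ represent $\bar m$. Replacing $m$ by $\bar m$ does not increase $\langle m,\operatorname{artanh}m\rangle$, by convexity. It changes the other terms of $\langle m,T(m)\rangle$ by $o(r)$. Thus $D(\mu)\le o(r)$.

By (11), $D(\mu)\ge\Delta_0r-r^2$, so $r\ge\Delta_0/2$. Again by (11), $(1+\kappa)^2b\le\kappa^2r^2+o(r)$. So $b\le r/4+o(r)$ and $a^2\ge r/2$. Now (13) gives
$$D(\mu)\ge\Delta_0^2/4-8\delta\ge\Delta_0^2/8,$$
which is a contradiction for large $N$.

### D. Yes instances have a stable retrieval state

In a Yes instance the range of $P$ contains a $\pm1$ function. Its block vector $f$ is balanced, and $Af=\lambda f$. So $T(mf)=\tau(m)f$, where
$$\tau(m)=\operatorname{artanh}m+\kappa^2(1-m^2)m-\kappa\lambda m,\qquad\kappa=\kappa_1 .$$
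The ratio $\tau(m)/m$ is strictly convex in $m^2$. It is negative somewhere, because $\lambda>\Lambda_-(\kappa)$, and it diverges as $m\to1$. Its largest root $m_0$ therefore satisfies $\tau'(m_0)>0$. Put
$$\theta=1-m_0^2,\qquad M=\kappa A+2\kappa^2m_0^2\,ff^T/n .$$
The derivative of $T$ at $m_0f$ is
$$(\theta^{-1}+\kappa^2\theta)\,\mathrm{Id}-M\ \succeq\ \tau'(m_0)\,\mathrm{Id}.\tag{14}$$

*Existence.* The graph is invariant under shifts of $x$, so $\Psi$ preserves the space of vectors that do not depend on $x$. On that space $\|\epsilon\|_\infty\le\sqrt{2N}\|\epsilon\|$. For $\|\epsilon\|=1/N$, Eqs. (10) and (14) give
$$\langle\epsilon,\Psi(m_0f+\epsilon)\rangle\ge\tau'(m_0)N^{-2}-O(N^{-5/2})>0 .$$
By Brouwer's theorem, $\Psi$ has a zero inside this sphere. It is an exact BP fixed point with $\|m-m_0f\|_\infty=o(1)$. Its retrieval weight is proportional to $\langle f,Af\rangle=\lambda>0$.

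*Stability.* The Jacobian of (1) at this point is an operator $L$ as in Sec. II B. Appendix A shows that its weights satisfy
$$(w_{j\to i})_{i,j}=\theta M+o(1),\qquad\sum_jw_{j\to i}w_{i\to j}=\kappa^2\theta^2+o(1).\tag{15}$$
The first estimate is in operator norm, and the second is uniform in $i$. Each weight is $O(d^{-1/2})$.

Suppose $L$ has an eigenvalue with $|z|\ge1$. Since $M$ is symmetric, (5) and (15) give an eigenvalue $\ell$ of $M$ with
$$|1-\theta\ell/z+\kappa^2\theta^2/z^2|=o(1).$$
Now $\kappa\theta<1$. Also $\theta|\ell|<1+\kappa^2\theta^2$ with a uniform margin, by (14) and $\ell\ge-2\kappa$. So both roots of $z^2-\theta\ell z+\kappa^2\theta^2$ have modulus at most $1-c$, for a constant $c>0$. The displayed quantity is then at least $c^2$, a contradiction. The state is stable.

The same argument applies at $m=0$ in both kinds of instance, with $\theta=1$ and $M=\kappa A$. For $\kappa\le\kappa_2$ and $\kappa<1$ we have $\kappa\max\{2,\lambda\}<1+\kappa^2$, so $\rho(B)<1$. This completes the proof of Theorem 4. ∎

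## V. THE BOLTZMANN DISTRIBUTION

The graphs of Sec. IV have many short loops, so one might suspect that the hardness comes from the Bethe approximation. With Gaussian noise in place of the Paley matrices, it holds for the exact free energy
$$\phi(A)=\frac1n\log\sum_{\sigma\in\{\pm1\}^n}e^{\kappa\sigma^TA\sigma/2}.$$
The paramagnetic value, attained on pure Gaussian noise for $\kappa\le1$, is $\phi_0=\log2+\kappa^2/4$.

**Theorem 6.** *Fix $0.79\le\kappa\le1$. Under randomized reductions, it is NP-hard to distinguish $\phi(A)\le\phi_0+10^{-4}$ from $\phi(A)\ge\phi_0+10^{-3}$. This holds on symmetric matrices with entries $o(1)$, norm at most $2+o(1)$, and spectral distribution converging to the semicircle law on $[-2,2]$.*

*Proof.* Keep the nodes of Sec. IV B, now with $x\in\{1,\dots,p\}$ and $p=8N^5$. Take $\lambda=2$ and $\delta=10^{-9}$. Let $\Pi$ be the projection onto $\mathcal B^\perp$, and let $\Gamma$ be a GOE matrix with off-diagonal variance $1/n$. Define $A$ to act as $S$ on $\mathcal B$ and as $\Pi\Gamma\Pi$ on $\mathcal B^\perp$.

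The norm of $A$ is at most $\max\{2,\|\Gamma\|\}$, and $A-\Gamma$ has rank $O(N)=o(n)$. The entries of $A$ are Gaussian, with mean $O(1/p)$ and variance at most $2/n$. So the stated properties hold with probability tending to one. Rounding the entries, deleting the diagonal and subtracting the mean weight change $\phi$ by $o(1)$.

Let $Z_\mu$ be the part of the partition function that comes from configurations whose projection on $\mathcal B$ is $\mu$. There are $(2p+1)^N=e^{o(n)}$ values of $\mu$. The Gaussian parts of $\sigma^TA\sigma/2$ and $\sigma'^TA\sigma'/2$ have covariance $n\langle\Pi\sigma,\Pi\sigma'\rangle^2/2$, and $\|\Pi\sigma\|^2=1-r$. Therefore
$$\mathbb EZ_\mu=e^{n(\phi_0-\mathcal F(\mu))+o(n)},\qquad \mathcal F(\mu)=\mathbb E_\alpha I(\mu_\alpha)+\frac{\kappa^2}4(2r-r^2)-\frac\kappa2\langle\mu,S\mu\rangle .$$

Consider a No instance. We have $\frac{d}{dt}\mathcal F(t\mu)=D(t\mu)/t$ and $\Delta=(1-\kappa)^2\ge0$. By (13), $D(t\mu)\ge-\min\{t^4,8\delta\}\ge-t^2\sqrt{8\delta}$. Hence $\mathcal F\ge-\sqrt{2\delta}$ everywhere. Markov's inequality gives $\phi\le\phi_0+10^{-4}$ with probability tending to one.

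In a Yes instance, take $\mu$ to be $3/4$ times the $\pm1$ function in the range of $P$. Then $-\mathcal F(\mu)$ increases with $\kappa\le1$, and it exceeds $0.0018$ at $\kappa=0.79$.

Take two independent uniform configurations with projection $\mu$. Let $c_\alpha$ be the empirical covariance of $s\sigma$ and $s\sigma'$ on the $2p$ nodes with first coordinate $\alpha$. Their joint empirical law is at $L^1$ distance $|c_\alpha|$ from the product of its marginals. By the method of types and Pinsker's inequality, a given vector $(c_\alpha)$ has probability at most $\exp(-n\mathbb E_\alpha c_\alpha^2/2+o(n))$. There are $e^{o(n)}$ such vectors. Since $\kappa\le1$,
$$\frac{\mathbb EZ_\mu^2}{(\mathbb EZ_\mu)^2}=\mathbb E\exp\Big(\frac{\kappa^2n}2(\mathbb E_\alpha c_\alpha)^2\Big)=e^{o(n)} .$$

We finish with Frieze's concentration argument [21]. By the Paley–Zygmund inequality, $\phi\ge\phi_0+0.0018-o(1)$ with probability $e^{-o(n)}$. As a function of the underlying standard Gaussians, $\phi$ is $O(n^{-1/2})$-Lipschitz. So any fixed deviation from its mean has probability exponentially small in $n$. Hence $\phi\ge\phi_0+10^{-3}$ with probability tending to one. ∎

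## VI. CONCLUSIONS AND DISCUSSIONS

We have determined the worst-case reach of the spectral test in [1] for two groups. On homogeneous graphs below $\beta^*/\sqrt3$, linearizing BP loses nothing about the existence of a retrieval state, and no randomness of the similarities is needed. Above that point a retrieval state can appear while the paramagnetic point is still stable. The leading eigenvalue then locates the onset within a factor $1/\kappa_0$, and no polynomial-time method guarantees a smaller factor unless P = NP.

These results do not contradict the experiments of [1] on random ensembles. The example of Sec. III B has degree ten, but our NP-hard instances are dense. We do not know whether Theorem 4 holds on locally tree-like graphs, or what the optimal factor is for more than two groups.

## Appendix A: Deriving Eqs. (10) and (15)

Consider one edge with $|\eta|\le1/3$, and put $e=|m|+|m'|$. We know that $|y|\le|\eta|$ and $|y|\le Y=O(|\eta|e)$. Equation (2) gives
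$$y=y^0+\frac{my^2-y^3}{1-y^2},\qquad y^0=\eta m'-\eta^2m+O(|\eta|^3e).$$
Thus $y=\eta m'+O(\eta^2e)$. Substituting this back yields
$$\operatorname{artanh}y=\eta m'-\eta^2m(1-m'^2)+O(|\eta|^3e),$$
uniformly in $m,m'\in(-1,1)$.

On the edges of our graphs,
$$\eta_{ij}=\kappa A_{ij}+O(d^{-3/2}),\qquad\eta_{ij}^2=\frac{\kappa^2}n\big(1+O(N^{-2})\big).$$
Each node is adjacent to all but a fraction $1/p$ of the nodes, and $d^{-1/2}=O(N^{-3})$. Summing over $j$ gives $|\Psi_i-T_i|=O(N^{-2})(|m_i|+\|m\|)$, which proves (10).

In the variables $\operatorname{artanh}u$, the Jacobian of (1) has weights
$$w_{j\to i}=\frac{\eta_{ij}(1-u_{j\to i}^2)}{1-\eta_{ij}^2u_{j\to i}^2},\qquad u_{j\to i}=\frac{m_j-y_{ji}}{1-m_jy_{ji}}=m_j-\eta_{ij}m_i(1-m_j^2)+O(d^{-1}).$$
Therefore
$$w_{j\to i}=(\eta_{ij}+2\eta_{ij}^2m_im_j)(1-m_j^2)+O(d^{-3/2}).$$
The error matrix has absolute row and column sums $O(d^{-1/2})$, so its operator norm is $o(1)$. Since $\|m-m_0f\|_\infty=o(1)$ and $\|A\|$ is bounded, both parts of (15) follow.

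## Appendix B: Deriving Eq. (12)

We first prove the inequality for an exact Gaussian.

**Lemma.** *Let $g$ be standard normal, and let $m\in(-1,1)$ be any random variable on the same space. Put $r=\mathbb Em^2$, $b=r-(\mathbb Egm)^2$ and $G=\mathbb E[m\operatorname{artanh}m]-r$. Then $G+4b\ge r^2$.*

*Proof.* We may assume $r>0$ and $\mathbb Egm\ge0$. Put $s=\sqrt{b/r}$, $c=\sqrt{1-s^2}$ and $k=\mathbb Em^4/(3r^2)$. We have $G\ge\mathbb Em^4/3+\mathbb Em^6/5$ and $\mathbb Em^6\ge(\mathbb Em^4)^2/r$. By the inequality of arithmetic and geometric means,
$$\frac{G+4b}{r^2}\ge k+\frac95k^2r+\frac{4s^2}r\ge k\Big(1+\frac{12}{\sqrt5}s\Big)\ge k(1+5.36s).$$
We show that the last expression is at least one, using three bounds on $k$.

*Range $0\le s\le0.155$.* The variable $g^3-3g$ is orthogonal to $g$ and has variance $6$. So $\mathbb Emg^3\ge\sqrt r(3c-\sqrt6s)$. Hölder's inequality gives $\mathbb Emg^3\le3^{3/4}(\mathbb Em^4)^{1/4}$, and hence $k\ge(c-\sqrt{2/3}\,s)^4$. The product of this bound with $1+5.36s$ is log-concave in $s$. It equals $1$ at $s=0$ and exceeds $1.007$ at $s=0.155$, so it is at least one in between.

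*Range $0.155\le s\le0.4$.* Hölder's inequality gives $\sqrt r\,c\le(\mathbb Em^4)^{1/4}(\mathbb E|g|^{4/3})^{3/4}$. Since $\mathbb E|g|^{4/3}=2^{2/3}\Gamma(7/6)/\sqrt\pi<0.831$, we get $k\ge0.58c^4$. The product with $1+5.36s$ is again log-concave. It exceeds $1.01$ and $1.28$ at the two endpoints.

*Range $s\ge0.4$.* Here the trivial bound $k\ge1/3$ suffices. ∎

Now take $\mu\in(-1,1)^\Omega$ in a No instance. If $a=0$, then $b=r$ and (12) is immediate. Otherwise $P\mu/a$ is a function $\nu_v\cdot\xi$ with $\nu\in W$ and $\mathbb E_v|\nu_v|_2^2=1$. Hence $\mathbb E_v|\nu_v|_\infty\le\delta$.

Goldstein [22] proved that a sum of independent centered variables $X_i$ with total variance one is within $L^1$-Wasserstein distance $\sum_i\mathbb E|X_i|^3$ of the standard normal. For each $v$, we can therefore couple $\xi$ with a standard normal $g$ so that
$$\mathbb E\big|\nu_v\cdot\xi-|\nu_v|_2\,g\big|\le|\nu_v|_\infty .$$
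Put $a_v=\mathbb E[g\,\mu(v,\xi)]$. Since $|\mu|\le1$, the Cauchy–Schwarz inequality gives $a\le(\mathbb E_va_v^2)^{1/2}+\delta$. As $a\le1$, it follows that $a^2\le\mathbb E_va_v^2+2\delta$.

Apply the lemma to $\mu(v,\xi)$ for each $v$, and write $r_v=\mathbb E_\xi\,\mu(v,\xi)^2$. Averaging over $v$ gives
$$G+4\big(r-\mathbb E_va_v^2\big)\ge\mathbb E_vr_v^2\ge r^2 .$$
Therefore $G+4b\ge r^2-8\delta$, which is Eq. (12).
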